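\documentclass[aps, pra, reprint, nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{physics, qcircuit}
\newcommand{\lev}[1]{\mathcal{C}^{(#1)}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\Alg}{\mathcal{N}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Vtil}{\widetilde{V}}
\newcommand{\Wtil}{\widetilde{W}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Polynomial-Time Process Tomography in the Clifford Hierarchy Without the Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every $n$-qubit unitary $U$ in the third or fourth level of the Clifford hierarchy can be learned exactly in polynomial time with no access to $U^\dagger$. At level $k$ the algorithm makes $\mathcal{O}(n^{k-1})$ queries, which is optimal even when $U^\dagger$ is available. The same guarantee holds at every fixed level for a class that contains all semi-Clifford gates and all controlled Clifford gates of that level, hidden between unknown Cliffords. The only possible obstruction to learning a whole level in this way is a gate that maps no nontrivial Pauli operator to a Pauli operator. We also show that the third and fourth levels can be learned in polynomial time from copies of the Choi state alone. This gives a polynomial-time, inverse-free algorithm for every fifth-level gate that is real up to Cliffords, and for the entire fifth level if $U^*$ can be queried.
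\end{abstract}

\maketitle

\section{Introduction}

The Clifford hierarchy of Gottesman and Chuang \cite{gc} organizes the gates that can be applied fault-tolerantly by teleportation. A gate in a fixed level has a description of polynomial size, although its circuit may need polynomially many non-Clifford gates. One would like to recover that description efficiently from a device that applies the gate.

Low \cite{low} showed how to do so when the device can also be run backwards. If $U$ lies in level $k$ and $P$ is a Pauli operator, then $UPU^\dagger$ lies in level $k-1$, and recursion gives an algorithm with $\mathcal{O}(n^{k-1})$ queries to $U$ and $U^\dagger$. An uncharacterized device does not come with its inverse, however. For Clifford unitaries, Lai and Cheng \cite{lai} avoided the inverse at the price of $\mathcal{O}(n^2)$ queries, and Skaras and Ginsparg \cite{sg} reduced this to $4n+3$ by applying the unknown gate to both halves of a Bell state. (The leading constant has since been studied in ref.~\cite{chang}.) Their argument rests on the fact that a Clifford and its complex conjugate differ by a Pauli. They asked for an efficient inverse-free algorithm above the second level. The complexity of learning non-diagonal hierarchy gates is also raised in refs.~\cite{abdy,survey}.

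The main difficulty is running time. A fixed level has $2^{\poly(n)}$ elements at constant distance from one another, so polynomially many queries suffice if one is willing to search through all of them. Polynomial-time methods have needed further structure. They cover phase states, and hence diagonal gates, in a known basis \cite{abdy,els}, states with logarithmically many non-Clifford gates \cite{gikl}, and unitaries whose Choi states are product states up to a Clifford \cite{haug,aguilar}. To our knowledge, no polynomial-time inverse-free algorithm has appeared for any complete level above the second.

In this work we give three such algorithms.
\begin{enumerate}
\item The first learns every gate of level $k=3$ or $4$ with the optimal number $\mathcal{O}(n^{k-1})$ of queries. At every higher level it does the same for a class that includes the semi-Clifford gates and the controlled Clifford gates (Theorems \ref{thm:recursion} and \ref{thm:main}).
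\item The second learns every gate of level $3$ or $4$ from polynomially many copies of its Choi state, so the learner need not choose the inputs (Theorem \ref{thm:choi}).
\item The third learns every fifth-level gate that differs from its complex conjugate by Paulis. With queries to $U^*$ it learns every fifth-level gate (Theorem \ref{thm:five}).
\end{enumerate}
The first algorithm replaces Low's recursion with one that runs on forward queries. We find a Pauli that $U$ maps to a Pauli, which splits $U$ into two blocks $V_0$ and $V_1$. After learning $V_0$ we can run it backwards ourselves. This gives us access to $V_1V_0^\dagger$, which lies one level lower.

We do not settle the question of ref.~\cite{sg} for all gates at levels five and above. Our recursion would settle it at any level that contains no ``rigid'' gate, meaning one that maps no nontrivial Pauli to a Pauli. We leave open whether the hierarchy contains rigid gates.

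We draw on the structure theory of the hierarchy. Zeng, Chen and Chuang \cite{zcc} conjectured that every hierarchy gate is generalized semi-Clifford, that is, a permutation with phases between two Cliffords. This holds at level three \cite{bs,pllaha} and level four \cite{msd,wz}, and fails from level five on \cite{dsl,wz}. Lemma \ref{lem:twogroup} below is the key step of refs.~\cite{msd,wz}. Those results show that a normal form exists, and our task is to find one from black-box access.

\section{Background}

Throughout, the level $k$ is fixed. Implied constants, the degrees of polynomials, and the finite gate set used by our circuits may depend on it. We write $V\propto W$ when $V$ and $W$ agree up to a global phase. To learn $U$ means to output a circuit for a unitary $\widetilde U\propto U$, unless we say otherwise.

For $u=(a,b)\in\Ftwo^{2n}$, let $P^u=(-i)^{a\cdot b}Z^aX^b$ be the corresponding Hermitian Pauli operator, and let $\Pn$ be the Pauli group. With $[u,v]$ the symplectic form and $q(u)=a\cdot b \bmod 2$,
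\[
P^uP^v=(-1)^{[u,v]}P^vP^u,\qquad (P^u)^T=(-1)^{q(u)}P^u .
\]
A unitary that commutes with every Pauli up to a phase is itself a Pauli up to a phase.

Let $\ket{\Phi}=2^{-n/2}\sum_x\ket{x,x}$. The Choi state of $V$ is $\ket{V}=(V\otimes I)\ket{\Phi}$, and it satisfies
\begin{equation}
(A\otimes B)\ket{V}=\ket{AVB^T}.
\label{eq:ricochet}
\end{equation}
The Bell basis consists of the states $\ket{P^J}$ with $J\in\Ftwo^{2n}$. By eq.~(\ref{eq:ricochet}), it diagonalizes every doubled Pauli:
\begin{equation}
P^u\otimes P^u=(-1)^{q(u)}\sum_J(-1)^{[u,J]}\ketbra{P^J}.
\label{eq:bell}
\end{equation}
The Twin-$U$ circuit of ref.~\cite{sg} takes an input string $J$, prepares $\ket{P^J}$, applies $U\otimes U$, and measures in the Bell basis to obtain an output string $K$.

The first level $\lev{1}_n$ of the hierarchy consists of the Paulis with arbitrary phases, and
\[
\lev{k}_n=\{U \,|\, U\Pn U^\dagger\subseteq\lev{k-1}_n\}.
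\]
Thus $\lev{2}_n$ is the Clifford group, again with arbitrary phases. The levels are nested. Each is closed under complex conjugation and under multiplication by Paulis, and for $k\geq2$ also under multiplication by Cliffords on either side \cite{zcc}. We call $U$ and $CUC'$ \emph{Clifford equivalent} when $C$ and $C'$ are Cliffords. For a Boolean function $g$ we write $(-1)^g$ for the diagonal gate with entries $(-1)^{g(y)}$. It lies in $\lev{k}_n$ exactly when $\deg g\leq k$ \cite{cgk}.

The function
\[
D(V,W)=\sqrt{1-4^{-n}|\Tr V^\dagger W|^2}
\]
is unitarily invariant and obeys the triangle inequality \cite{low}. Different gates in one level are far apart in this sense.

\begin{lemma}[ref.~\cite{low}]
If $V,W\in\lev{k}_n$ and $V\not\propto W$, then $4^{-n}|\Tr V^\dagger W|^2\leq1-4^{1-k}$.
\label{lem:gap}
\end{lemma}

\begin{proof}
We show $D(V,W)\geq2^{1-k}$ by induction. If $V^\dagger W$ is a Pauli up to phase, as it is for $k=1$, then $D(V,W)=1$. Otherwise $VPV^\dagger\not\propto WPW^\dagger$ for some Pauli $P$, and
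\[
2^{2-k}\leq D(VPV^\dagger,WPW^\dagger)\leq2D(V,W).\qedhere
\]
\end{proof}

We will twice use the following union bound. Suppose we can sample linear equations on $\Ftwo^N$, and each vector satisfies a sampled equation either with certainty or with probability at most $1-\gamma$. Take $(N+\ln(1/\delta))/\gamma$ independent equations. Then, except with probability $\delta$, their common solutions are exactly the vectors of the first kind.

\section{Learning Hierarchy Unitaries}

Define the space of \emph{Pauli invariants} of $U$ by
\[
\Inv(U)=\{(u,v)\in\Ftwo^{4n}\,|\,UP^uU^\dagger=\pm P^v\}.
\]
A gate on at least one qubit is \emph{rigid} if this space is zero. A gate on at least one qubit that is not rigid is Clifford equivalent to one that commutes with $Z_1$, and so has the form
\[
V_0\oplus V_1\equiv\ketbra{0}\otimes V_0+\ketbra{1}\otimes V_1 .
\]
The \emph{descendants} of $U$ are defined recursively, up to phase. The gate $U$ is a descendant of itself. Whenever a descendant is Clifford equivalent to $V_0\oplus V_1$, the gates $V_0$ and $V_1V_0^\dagger$ are descendants too.

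We first give an algorithm for all hierarchy gates without a rigid descendant. We then show which gates have this property.

\subsection{Algorithm}

For a Clifford, the output of the Twin-$U$ circuit is an affine function of its input \cite{sg}. For a general gate, the affine relations between $J$ and $K$ that survive are exactly the Pauli invariants. The next Lemma is Bell difference sampling \cite{montanaro,gnw} written for this circuit.

\begin{lemma}
For $U\in\lev{k}_n$, the space $\Inv(U)$ can be found with probability at least $1-\delta$ from $\mathcal{O}(n+\log(1/\delta))$ runs of the Twin-$U$ circuit and Gaussian elimination.
\label{lem:inv}
\end{lemma}

\begin{proof}
Put $R_U(v,u)=2^{-n}\Tr[P^vUP^uU^\dagger]$, which is real. Run the circuit on a uniformly random input $J$. Applying eq.~(\ref{eq:bell}) to both the input and the output gives
\[
\mathbb{E}\,(-1)^{[u,J]+[v,K]}=(-1)^{q(u)+q(v)}R_U(v,u)^2 .
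\]
Two independent runs therefore give a linear equation in $(u,v)$,
\[
[u,J+J']+[v,K+K']=0,
\]
that holds with probability $(1+R_U(v,u)^4)/2$. This probability is $1$ on $\Inv(U)$. Elsewhere it is at most $1-4^{1-k}/2$, by Lemma \ref{lem:gap} applied to $P^v$ and $UP^uU^\dagger$. The union bound completes the proof.
\end{proof}

The recursion makes progress because the ratio of the two blocks lies in a lower level.

\begin{lemma}
Let $V=V_0\oplus V_1\in\lev{k}_n$ and $W=V_1V_0^\dagger$. Then $V_0,V_1\in\lev{k}_{n-1}$ and $W^{2^k}=I$. If $k\geq2$, then $W\in\lev{k-1}_{n-1}$.
\label{lem:blocks}
\end{lemma}

\begin{proof}
For $k=1$ we have $V\propto I\otimes P$ or $V\propto Z\otimes P$, so $W=\pm I$. Let $k\geq2$. For each Pauli $P$,
\[
V(I\otimes P)V^\dagger=V_0PV_0^\dagger\oplus V_1PV_1^\dagger\in\lev{k-1}_n .
\]
By induction both blocks lie in $\lev{k-1}_{n-1}$, so $V_0,V_1\in\lev{k}_{n-1}$. Next,
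\[
VX_1V^\dagger X_1=W^\dagger\oplus W\in\lev{k-1}_n .
\]
The blocks of this gate have ratio $W^2$. By induction, $W\in\lev{k-1}_{n-1}$ and $(W^2)^{2^{k-1}}=I$.
\end{proof}

\begin{figure}[t]
\centering
\[
\Qcircuit @C=1em @R=1.2em {
& \multigate{1}{C'^\dagger} & \qw & \ctrl{1} & \gate{R_\theta} & \multigate{1}{C^\dagger} & \qw \\
& \ghost{C'^\dagger} & \gate{\Vtil_0} & \gate{\Wtil} & \qw & \ghost{C^\dagger} & \qw
}
\]
\caption{One step of the recursion for a gate of level $k$. The lower wire carries $n-1$ qubits, $\Vtil_0$ has level $k$, $\Wtil$ has level $k-1$, and $R_\theta=\operatorname{diag}(1,e^{i\theta})$.}
\label{fig:step}
\end{figure}

\begin{theorem}
Fix $k\geq3$. Given oracle access to $U\in\lev{k}_n$ with no rigid descendant, we can learn $U$ with probability at least $1-2^{-n}$ using $\mathcal{O}(n^{k-1})$ queries to $U$ and $\poly(n)$ time.
\label{thm:recursion}
\end{theorem}

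\begin{proof}
We describe a procedure $\mathrm{Learn}(m,j)$ that is given an oracle for a descendant $G\in\lev{j}_m$ of $U$. Put $r_j=j(j+1)/2$. The procedure will output a circuit made of the gates $H$, $S$, $CNOT$ and $R_\theta$ with $\theta\in2\pi\mathbb{Z}/2^{r_j}$, each with at most $j-2$ additional controls. Such a circuit has entries in the field $\mathbb{Q}(e^{2\pi i/2^{r_j}})$, and its determinant is a root of unity.

If $m=0$, output the empty circuit. If $j=2$, run the algorithm of ref.~\cite{sg}, which determines a Clifford up to phase with $4m+3$ queries, and compile the result \cite{ag}. Otherwise proceed in four stages.

First stage: Find $\Inv(G)$ by Lemma \ref{lem:inv}. It contains some $(u,v)\neq0$, since $G$ is not rigid. Choose Cliffords with $C'Z_1C'^\dagger=P^u$ and $CP^vC^\dagger=Z_1$. Then $V=CGC'$ maps $Z_1$ to $\pm Z_1$. One query on $\ket{0}^{\otimes m}$ reveals the sign, and we replace $C$ by $X_1C$ if it is negative. Now $V=V_0\oplus V_1$. Preparing the first qubit in $\ket{s}$ turns one query to $G$ into one query to $V_s$.

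Second stage: Call $\mathrm{Learn}(m-1,j)$ on $V_0$ to obtain a circuit $\Vtil_0\propto V_0$.

Third stage: Applying the known circuit $\Vtil_0^\dagger$ and then querying $V_1$ implements $W=V_1V_0^\dagger$ up to a global phase. By Lemma \ref{lem:blocks} we may call $\mathrm{Learn}(m-1,j-1)$ on this oracle. It returns a circuit $\Wtil$ with $W=e^{i\theta}\Wtil$ for some $\theta$, and
\begin{equation}
V\propto(R_\theta\otimes I)(I\oplus\Wtil)(I\otimes\Vtil_0).
\label{eq:step}
\end{equation}

Fourth stage: We determine $\theta$. Since $W^{2^j}=I$, we have $\Wtil^{2^j}=e^{-i2^j\theta}I$. The number $e^{-i2^j\theta}$ thus lies in $\mathbb{Q}(e^{2\pi i/2^{r_{j-1}}})$, and taking determinants shows that it is a root of unity. Every root of unity in this field has order dividing $2^{r_{j-1}}$. Because $r_j=r_{j-1}+j$, it follows that $\theta\in2\pi\mathbb{Z}/2^{r_j}$. By eq.~(\ref{eq:step}), one query to $G$ and known gates implement $R_\theta$. Phase estimation then finds $\theta$ exactly with a constant number of queries. Output the circuit of fig.~\ref{fig:step}, which has the promised form.

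The number of calls obeys
\[
N(m,j)\leq1+N(m-1,j)+N(m-1,j-1)
\]
with $N(m,2)=N(0,j)=1$, so $N(n,k)=\mathcal{O}(n^{k-2})$. At every depth, a query to the current oracle costs exactly one query to $U$. Run Lemma \ref{lem:inv} with $\delta=2^{-n}/N(n,k)$. Each call then makes $\mathcal{O}(n)$ queries of its own, and all calls succeed with probability at least $1-2^{-n}$.

Each call adds $\mathcal{O}(n^2)$ gates to the output, so every learned circuit has $\mathcal{O}(n^k)$ gates. A simulated oracle surrounds its query to $U$ with at most $2n$ Cliffords and at most $k-2$ inverted circuits. The total time is therefore polynomial.
\end{proof}

\subsection{Gates With No Rigid Descendant}

A permutation $\pi$ of $\Ftwo^m$ is \emph{triangular} if $\pi(x)_i+x_i$ depends only on $x_1,\ldots,x_{i-1}$ for each $i$. These permutations form a group whose order is a power of two. For $0\leq m\leq n$, let $\Tri_{n,m}$ be the group of gates
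\begin{equation}
\sum_{x\in\Ftwo^m}\ketbra{\pi(x)}{x}\otimes V_x
\label{eq:blockclifford}
\end{equation}
with $\pi$ triangular and every $V_x\in\lev{2}_{n-m}$. This group contains the Paulis. We call a gate \emph{block-Clifford} if it is Clifford equivalent to an element of some $\Tri_{n,m}$. We call it \emph{triangular} if we can take $m=n$, in which case the $V_x$ are phases.

Let $\Gamma(U)$ be the group generated by $\Pn$ and $U\Pn U^\dagger$, taken modulo phases. For Cliffords $C$ and $C'$ we have $\Gamma(CUC')=C\,\Gamma(U)\,C^\dagger$. We include a short proof of the following known fact.

\begin{lemma}[refs.~\cite{msd,wz}]
If $U\in\lev{4}_n$, then $\Gamma(U)$ is a finite $2$-group.
\label{lem:twogroup}
\end{lemma}

\begin{proof}
Work modulo phases. For $A\in U\Pn U^\dagger$, the group $A\Pn A^\dagger$ consists of Cliffords and so normalizes $\Pn$. Conjugation by $U\Pn U^\dagger$ permutes these groups transitively, so each of them normalizes all the others. Their product is therefore a finite $2$-group. It is normalized by the finite $2$-group $U\Pn U^\dagger$, and the two together generate $\Gamma(U)$.
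\end{proof}

Call a gate $V$ \emph{$m$-aligned} if
\[
VZ_iV^\dagger=(-1)^{g_i}Z_i\qquad(i=1,\ldots,m),
\]
where each $g_i$ is a Boolean function of the first $i-1$ bits. Equivalently,
\begin{equation}
V=\sum_{y\in\Ftwo^m}\ketbra{y}{\xi(y)}\otimes V_y,\qquad\xi(y)_i=y_i+g_i(y),
\label{eq:aligned}
\end{equation}
for some unitaries $V_y$. Every gate is $0$-aligned, and the $n$-aligned gates are the elements of $\Tri_{n,n}$. The next Lemma shows that \emph{every} partial alignment can be extended, so a learner never has to revise an earlier choice.

\begin{lemma}
Let $V$ be $m$-aligned with $m<n$, and let $\Gamma(V)$ be a finite $2$-group. Then there are nonzero $u,v\in\Ftwo^{2(n-m)}$ and a Boolean function $g$ on $\Ftwo^m$ such that
\begin{equation}
V(I\otimes P^u)V^\dagger=(-1)^g\otimes P^v .
\label{eq:extend}
\end{equation}
\label{lem:extend}
\end{lemma}

\begin{proof}
Let $\Alg$ be the algebra generated by $Z_1,\ldots,Z_m$. Since $V\Alg V^\dagger=\Alg$, the group $\Gamma=\Gamma(V)$ normalizes $\Alg$. Let $H$ consist of the elements of $\Gamma$ that commute with all of $\Alg$, and let $H_0\subseteq H$ consist of those that lie in $\Alg$. Both subgroups are normal, and $Z_n\in H\setminus H_0$.

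A nontrivial normal subgroup of a finite $2$-group meets the center nontrivially. Applying this to $H/H_0$ in $\Gamma/H_0$ gives an element
\[
h=\sum_y\ketbra{y}\otimes h_y\notin\Alg
\]
that commutes with each element of $\Gamma$ up to a unitary factor in $\Alg$. Commutation with the Paulis $I\otimes P$ forces each $h_y$ to be a Pauli up to phase. Commutation with $X_1,\ldots,X_m$ forces this Pauli to be the same for all $y$. Hence $h=\Delta\otimes P^v$, with $\Delta$ diagonal and $v\neq0$.

The operator $V^\dagger hV$ also commutes with $\Alg$ and lies outside it. It commutes with each Pauli up to a factor in $\Alg$, because $V\Pn V^\dagger\subseteq\Gamma$. The same argument gives $V^\dagger hV=\Delta'\otimes P^u$ with $u\neq0$. Therefore $V(I\otimes P^u)V^\dagger=\Delta''\otimes P^v$ for a diagonal unitary $\Delta''$. The left side is Hermitian, so $\Delta''=(-1)^g$.
\end{proof}

Given eq.~(\ref{eq:extend}), we can multiply $V$ on both sides by Cliffords on the last $n-m$ qubits so that $P^u$ and $P^v$ both become $Z_{m+1}$. The result is $(m+1)$-aligned. Lemmas \ref{lem:twogroup} and \ref{lem:extend} thus show that
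\begin{equation}
\text{every gate in $\lev{4}_n$ is triangular.}
\label{eq:fourtri}
\end{equation}

The algorithm of Theorem \ref{thm:recursion} splits a gate along whichever invariant it happens to find. We must check that no choice leads out of the block-Clifford class.

\begin{lemma}
Every descendant of a block-Clifford gate is block-Clifford, and none is rigid.
\label{lem:closure}
\end{lemma}

\begin{proof}
An element of $\Tri_{n,m}$ is a Clifford if $m=0$, and it maps $Z_1$ to $\pm Z_1$ otherwise. So no block-Clifford gate is rigid.

Now let $T\in\Tri_{n,m}$ and $CTC'=V_0\oplus V_1$. The signed Paulis $P=C'Z_1C'^\dagger$ and $Q=C^\dagger Z_1C$ satisfy $TPT^\dagger=Q$. We claim that there are Cliffords $B,B'$ with $B'Z_1B'^\dagger=P$ and $BQB^\dagger=Z_1$ such that
\[
BTB'=T_0\oplus T_1,\qquad T_0,T_1\in\Tri_{n-1,m'},
\]
for one value of $m'$.

Granting the claim, the Cliffords $CB^\dagger$ and $B'^\dagger C'$ commute with $Z_1$. By Lemma \ref{lem:blocks} they equal $E\oplus P_1E$ and $E'\oplus P_2E'$, where $E,E'$ are Cliffords and $P_1,P_2$ are Paulis up to phase. Then
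\[
V_0=ET_0E',\qquad V_1V_0^\dagger=P_1E\,(T_1P_2T_0^\dagger)\,E^\dagger ,
\]
and both gates are block-Clifford.

To prove the claim, write $T$ as in eq.~(\ref{eq:blockclifford}), and write $P\propto X^aZ^c\otimes P'$ and $Q\propto X^{a'}Z^{c'}\otimes Q'$. The relation $TPT^\dagger=Q$ gives $\pi(x+a)=\pi(x)+a'$. In each of three cases we multiply $T$ on both sides by Cliffords in $\Tri_{n,m}$, so that $P$ and $Q$ become the same single-qubit Pauli.

Case 1: $a\neq0$. Since $\pi$ is triangular, $a$ and $a'$ have their first nonzero entry at the same position $j$. Thus $P=X_jR$ or $P=Y_jR$, where $R$ is a signed Pauli on the other qubits that is diagonal on qubits $1,\ldots,j-1$. The gate $R$ controlled by qubit $j$, followed by $S_j$ if needed, is a Clifford in $\Tri_{n,m}$ that takes $X_j$ to $P$. The same holds for $Q$, so we may assume that $T$ commutes with $X_j$. Writing $\hat x$ for $x$ with bit $j$ deleted, we then have
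\[
T=\sum_{\hat x}X_j^{g(\hat x)}\otimes\ketbra{\hat\pi(\hat x)}{\hat x}\otimes V_{\hat x}
\]
with $\hat\pi$ triangular and $g$ Boolean. Its restrictions to $X_j=\pm1$ lie in $\Tri_{n-1,m-1}$.

Case 2: $a=0$ and $P'\neq I$. Then $a'=0$ and $Q'\neq I$. Using $CNOT$ gates from the first $m$ qubits into qubit $m+1$, and Cliffords on the last $n-m$ qubits, we may assume $P=Q=Z_{m+1}$. Each $V_x$ then commutes with $Z_{m+1}$ and has Clifford blocks. The restrictions of $T$ to $Z_{m+1}=\pm1$ lie in $\Tri_{n-1,m}$.

Case 3: $a=0$ and $P'=I$. Then $a'=0$, $Q'=I$, and $c\cdot x+c'\cdot\pi(x)$ is constant. So $c$ and $c'$ have their last nonzero entry at the same position $j$. Using $X_j$ and $CNOT$ gates from earlier qubits into qubit $j$, we may assume $P=Q=Z_j$. Then $\pi$ preserves bit $j$, and the restrictions of $T$ to $Z_j=\pm1$ lie in $\Tri_{n-1,m-1}$.

Finally, move the distinguished qubit to the first position, and in Case 1 conjugate it by a Hadamard gate. This proves the claim.
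\end{proof}

We can now state our main result.

\begin{theorem}
Fix $k\geq3$. An unknown $U\in\lev{k}_n$ can be learned with probability at least $1-2^{-n}$, using $\mathcal{O}(n^{k-1})$ queries to $U$ and $\poly(n)$ time, in each of the following cases:
\begin{enumerate}
\item[(a)] $k=3$ or $k=4$, with no further assumption;
\item[(b)] $U$ is block-Clifford;
\item[(c)] level $k$ contains no rigid gate on $n$ or fewer qubits.
\end{enumerate}
In each case $\Omega(n^{k-1})$ queries are necessary, even with access to $U^\dagger$.
\label{thm:main}
\end{theorem}

\begin{proof}
Case (b) follows from Theorem \ref{thm:recursion} and Lemma \ref{lem:closure}, and it contains case (a) by (\ref{eq:fourtri}). Case (c) follows from Theorem \ref{thm:recursion}, since all descendants of $U$ lie in level $k$ by Lemma \ref{lem:blocks}.

The lower bound is the usual dimension count. Consider the $M=2^{\binom nk}$ gates $(-1)^g$ in which $g$ is a sum of monomials of degree $k$. They are block-Clifford, self-inverse, and distinct up to phase. The final state of a purified $t$-query algorithm is linear in $U^{\otimes t}$, so for diagonal $U$ it lies in a fixed subspace of dimension at most $2^{nt}$. No measurement identifies one of $M$ equally likely states in such a subspace with probability above $2^{nt}/M$. Success probability $1/2$ therefore needs $t\geq(\binom nk-1)/n$.
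\end{proof}

\subsection{Discussion}

Low's algorithm lowers the level by forming $UPU^\dagger$. Our algorithm lowers it through the same object, since $W=V_1V_0^\dagger$ is a block of $VX_1V^\dagger$. For this particular Pauli, however, the only inverse needed is that of the smaller gate $V_0$, which has already been learned. No relation between $U$ and $U^*$ is used above the second level, and no query is controlled.

Case (b) of Theorem \ref{thm:main} covers every semi-Clifford gate in the hierarchy, since these are Clifford equivalent to diagonal gates. It also goes beyond the generalized semi-Clifford gates. For all $k,n\geq5$, Wang and Zhang \cite[Theorem 15]{wz} construct gates of exact level $k$ that are not generalized semi-Clifford. Those gates have two control qubits and Clifford blocks. They are block-Clifford, because every permutation of two bits is a Clifford.

\section{Learning From Copies Of The Choi State}

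The recursion above chooses its inputs, since it repeatedly sets a qubit to $\ket{0}$. With only copies of $\ket{U}$, the resource state for teleporting $U$, those choices would require postselection with exponentially small probability. We now give a different algorithm for triangular gates that needs only copies. It aligns the gate one qubit at a time and then learns the remaining phases.

We first need to know that the phases have a short description. For diagonal gates this follows from ref.~\cite{cgk}. When a permutation is present, the definition of the hierarchy constrains the phases only along nonlinear shifts, and a separate argument is needed.

Every $f:\{0,1\}^n\to\mathbb{R}/\mathbb{Z}$ has a unique expansion $f(y)=\sum_Sc_S\prod_{i\in S}y_i$ with $c_S\in\mathbb{R}/\mathbb{Z}$. Call $f$ \emph{$r$-bounded} if $c_S=0$ for $|S|>r$ and $2^rc_S=0$ for $S\neq\emptyset$. The degree bound on $\xi$ in the next Lemma is known for permutation gates \cite{hrt}.

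\begin{lemma}
For each $k$ there is an $r$, independent of $n$, with the following property. If $\xi$ is a permutation of $\Ftwo^n$ and
\begin{equation}
V=\sum_ye^{2\pi if(y)}\ketbra{y}{\xi(y)}\in\lev{k}_n ,
\label{eq:monomial}
\end{equation}
then $\xi$ has degree at most $\max(1,k-1)$ and $f$ is $r$-bounded.
\label{lem:degree}
\end{lemma}

\begin{proof}
In this proof, ``bounded'' means with a bound that depends only on $k$. Sums of bounded functions are bounded. We use three further closure properties.

(i) The composition of an $r$-bounded function with an $\Ftwo$-polynomial map of bounded degree is bounded. Indeed, if $\tilde p$ is an integer lift of an $\Ftwo$-polynomial $p$, then $\tilde p^{\,2^r}$ is congruent modulo $2^r$ to the $\{0,1\}$ value of $p$.

(ii) If $M(y,z)$ is $r$-bounded in $y$ for each $z$, and in $z$ for each $y$, then $M$ is $2r$-bounded. This follows from uniqueness of the expansion. The analogous statement holds for degrees over $\Ftwo$.

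(iii) If $\partial_if(y)=f(y\oplus e_i)-f(y)$ is $r$-bounded for every $i$, then $f$ is $(r+1)$-bounded. Indeed, for $i\notin S$ the coefficients of $\partial_if$ at $S$ and at $S\cup\{i\}$ are $c_{S\cup\{i\}}$ and $-2c_{S\cup\{i\}}$.

We argue by induction on $k$. For $k=1$, $\xi$ is a translation and $f$ is $1$-bounded. Let $k\geq2$. Since $VZ_iV^\dagger=(-1)^{\xi_i}$ lies in level $k-1$, we have $\deg\xi\leq k-1$. Define
\begin{align*}
y*z&=\xi^{-1}(\xi(y)+\xi(z)),\\
M(y,z)&=f(y*z)-f(y)-f(z).
\end{align*}
The operation $*$ is an abelian group law in which every element is its own inverse. For each fixed $z$,
\[
VX^{\xi(z)}V^\dagger=\sum_ye^{2\pi i(f(y)-f(y*z))}\ketbra{y}{y*z}
\]
lies in level $k-1$ and has the form (\ref{eq:monomial}). By induction, $y*z$ has bounded degree in $y$ and $M(y,z)$ is bounded in $y$. Both are symmetric in $y$ and $z$, so by (ii) they are bounded jointly.

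For any indices $i_1,\ldots,i_{k-1}$, define maps
\[
Y_0(y)=y,\qquad Y_j(y)=Y_{j-1}(y)*Y_{j-1}(y\oplus e_{i_j}).
\]
They have bounded degree. The map $\xi\circ Y_j$ is a $j$-fold derivative of $\xi$, so $Y_{k-1}$ is constant. Moreover $Y_{j-1}(y\oplus e_{i_j})=Y_{j-1}(y)*Y_j(y)$, which gives
\[
\partial_{i_j}(f\circ Y_{j-1})=f\circ Y_j+M(Y_{j-1},Y_j).
\]
The last term is bounded by (i). Hence, if $f\circ Y_j$ is bounded for all choices of indices, so is $f\circ Y_{j-1}$, by (iii). Descending from $j=k-1$ shows that $f=f\circ Y_0$ is bounded.
\end{proof}

States with bounded phases can be learned in polynomial time, as Epperly, Lee and Surti showed \cite{els}. For completeness we give a short proof, using Kuperberg's merging step \cite{kuperberg} and the linear-algebra sieve for constant moduli \cite{bnp}.

\begin{lemma}[ref.~\cite{els}]
Fix $r$, and let $f$ be $r$-bounded. Then $f-f(0)$ can be found with probability at least $1-\delta$ from copies of $2^{-n/2}\sum_ye^{2\pi if(y)}\ket{y}$ in $\poly(n,\log(1/\delta))$ time.
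\label{lem:phase}
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/2^r}$ and fix a qubit $\ell$. Let $s\in\mathbb{Z}_{2^r}^N$ list the numbers $2^rc_S$ with $\ell\in S$ and $|S|\leq r$, so that $N=\poly(n)$. It suffices to find $s$ for each $\ell$.

Measuring the other qubits gives a uniform string $y$ and leaves $\ket{0}+\omega^{s\cdot\mu}\ket{1}$, where $\mu_S=\prod_{i\in S\setminus\{\ell\}}y_i$. Call the known vector $\mu$ the label of this qubit. Two qubits with labels $\mu$ and $\mu'$ can be merged by applying a $CNOT$ and measuring its target. The result has label $\mu\pm\mu'$, with a known and uniformly random sign.

We first make the labels uniform. Start from label $0$, and at each of $L$ steps merge in a fresh qubit with probability $1/2$. One step of this walk has Fourier coefficient
\[
\tfrac12+\tfrac12\,\mathbb{E}\cos(2\pi\,t\cdot\mu/2^r)
\]
at $t\in\mathbb{Z}_{2^r}^N$. For $t\neq0$, the function $t\cdot\mu$ is a nonzero multilinear polynomial in $y$ of degree less than $r$. It stays nonzero when the variables outside a maximal monomial are fixed, so it is nonzero with probability at least $2^{-r}$. The Fourier coefficient thus lies in $[0,1-c]$ for some $c=c(r)>0$. After $L=\mathcal{O}(N+\log(1/\eta))$ steps, the label is within $\eta$ of uniform in total variation. We take $\eta$ to be $\delta/2$ divided by the total number of such qubits used, and treat the labels as uniform.

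Suppose $N+1$ qubits have independent labels uniform on $2^j\mathbb{Z}_{2^r}^N$. Looking only at the labels modulo $2^{j+1}$, find a nonempty subset whose sum vanishes modulo $2^{j+1}$, and merge it. The signs do not matter modulo $2^{j+1}$, and the higher bits are still uniform, so the new label is uniform on $2^{j+1}\mathbb{Z}_{2^r}^N$. After $r-1$ rounds, which consume $(N+1)^{r-1}$ qubits, the label is $2^{r-1}z$ with $z$ uniform in $\Ftwo^N$. Measuring $X$ then reveals $s\cdot z\bmod2$.

From $\mathcal{O}(N+\log(n/\delta))$ such equations we obtain $s\bmod2$. We can cancel this known part of the phase on any labeled qubit, which leaves the same problem with modulus $2^{r-1}$. After $r$ repetitions we know $s$.
\end{proof}

\begin{theorem}
Fix $k\geq2$. Every triangular $U\in\lev{k}_n$, and in particular every $U\in\lev{4}_n$, can be learned with probability at least $1-\delta$ from copies of $\ket{U}$ in $\poly(n,\log(1/\delta))$ time.
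\label{thm:choi}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:degree}, $U$ is Clifford equivalent to a triangular permutation whose phases are $2^r$-th roots of unity. For $r\geq2$ such gates form a finite $2$-group that contains $\Pn$. Hence $\Gamma(V)$ is a finite $2$-group for every $V$ that is Clifford equivalent to $U$.

First stage: Suppose we know Cliffords such that $V=CUC'$ is $m$-aligned with $m<n$, and we know $g_1,\ldots,g_m$. We show how to find a solution of eq.~(\ref{eq:extend}) with $u,v\neq0$. One exists by Lemma \ref{lem:extend}. Its function $g$ has degree at most $k-1$, because the left side of eq.~(\ref{eq:extend}) lies in level $k-1$.

Prepare two copies of $\ket{V}$ using eq.~(\ref{eq:ricochet}). In each copy, measure the first $m$ qubits of both registers. By eq.~(\ref{eq:aligned}), this gives independent uniform strings $y,y'$ and leaves $\ket{V_y}\otimes\ket{V_{y'}}$. Measure these two states against each other in the Bell basis, with outcome $K\in\Ftwo^{4(n-m)}$.

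Let $w$ be the label of $P^v\otimes P^u$. We have $\ev{P^w}{V_y}=(-1)^{q(u)}R_{V_y}(v,u)$, so eq.~(\ref{eq:bell}) gives
\[
\mathbb{E}\big[(-1)^{[w,K]}\,\big|\,y,y'\big]=(-1)^{q(w)}R_{V_y}(v,u)R_{V_{y'}}(v,u).
\]
For any Boolean function $g$ it follows that
\[
\mathbb{E}\,(-1)^{[w,K]+g(y)+g(y')}=(-1)^{q(w)}\rho^2,
\]
where
\begin{align*}
\rho&=\mathbb{E}_y\,(-1)^{g(y)}R_{V_y}(v,u)\\
&=2^{-n}\Tr\big[((-1)^g\otimes P^v)\,V(I\otimes P^u)V^\dagger\big].
\end{align*}

Regard $w$ and the coefficients of a polynomial $g$ of degree at most $k-1$ as $\mathcal{O}(n^{k-1})$ unknown bits. The quantity $[w,K]+g(y)+g(y')$ is linear in them. Requiring it to agree in two independent runs gives a linear equation that holds with probability $(1+\rho^4)/2$. If eq.~(\ref{eq:extend}) holds up to a sign, then $\rho^2=1$. Otherwise $\rho^2\leq1-4^{1-k}$ by Lemma \ref{lem:gap}, since both operators in the trace are Hermitian and lie in $\lev{k}_n$. By the union bound, $\mathcal{O}(n^{k-1}+\log(n/\delta))$ runs identify all triples $(u,v,g)$ that satisfy eq.~(\ref{eq:extend}) up to a sign, except with probability $\delta/2n$.

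Choose one with $w\neq0$. Both $u$ and $v$ are then nonzero, since $V_yP^uV_y^\dagger=\pm P^v$. Update $C$ and $C'$ so that $V$ is $(m+1)$-aligned. The new function $g_{m+1}$ is $g$ or $g+1$, and a computational basis measurement of one more copy decides which.

Second stage: After $n$ steps, $V$ has the form (\ref{eq:monomial}) with $\xi$ known, and
\[
\ket{V}=2^{-n/2}\sum_ye^{2\pi if(y)}\ket{y}\ket{\xi(y)}.
\]
Adding $\xi(y)$ into the second register erases it. By Lemma \ref{lem:degree}, what remains is a state to which Lemma \ref{lem:phase} applies, and we learn $f-f(0)$ except with probability $\delta/2$.

To implement $V$, add $g_i$ into bit $i$ for $i=1,\ldots,n$ in this order, and then apply the phases. This takes polynomially many NOT and phase gates, each with a bounded number of controls. Together with $C^\dagger$ and $C'^\dagger$ it gives a circuit for $U$.
\end{proof}

Theorem \ref{thm:choi} also learns the inverse of any gate $U$ that it covers, whatever the level of $U^\dagger$ may be. Exchanging the two registers of $\ket{U^\dagger}$ gives $\ket{U^*}$, and $U^*$ is triangular and lies in the same level as $U$.

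\section{Learning At The Fifth Level}

Fifth-level gates need not be triangular \cite{dsl,wz}, and we have not shown that they have any Pauli invariant. We can nevertheless learn many of them by returning to the idea of ref.~\cite{sg} that a transpose can stand in for an inverse. Before its measurement, the Twin-$U$ circuit holds the state
\begin{equation}
(U\otimes U)\ket{P}=\ket{UPU^T}.
\label{eq:twinstate}
\end{equation}
This supplies Choi states of $UPU^T$ but no oracle for it, which is why we need Theorem \ref{thm:choi}.

Call $U$ \emph{Pauli-real} if $U^*\propto Q_0UP_0$ for some Paulis $P_0$ and $Q_0$, which need not be known. Every Clifford is Pauli-real \cite[Lemma 3]{sg}. It follows that the property is preserved by Clifford equivalence. It therefore holds for any real gate placed between two arbitrary Cliffords, for instance a permutation or a circuit of Toffoli and Hadamard gates.

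\begin{theorem}
Let $U\in\lev{5}_n$. Suppose that either $U$ is Pauli-real and we have oracle access to $U$, or we have oracle access to both $U$ and $U^*$. Then in $\poly(n,\log(1/\delta))$ time, with probability at least $1-\delta$, we can find exact circuits for all the gates $UX_iU^\dagger$ and $UZ_iU^\dagger$, and for $U\otimes U^\dagger$. These determine $U$ up to global phase.
\label{thm:five}
\end{theorem}

\begin{proof}
Write $A_P=UPU^\dagger$. If $U$ is Pauli-real, then $U^T\propto P_0U^\dagger Q_0$, so for every Pauli $P$
\[
G_P\equiv UPU^T\propto(UPP_0U^\dagger)\,Q_0\in\lev{4}_n .
\]
By eq.~(\ref{eq:twinstate}), two queries prepare $\ket{G_P}$. Use Theorem \ref{thm:choi} to learn $G_P$ for $P=I$ and for each $P\in\{X_i,Z_i\}$, with failure probability $\delta/(2n+1)$ each time. Since $A_P=G_PG_I^\dagger$, we obtain circuits $\widetilde A_P=\lambda_PA_P$ with unknown phases $\lambda_P$. If instead we can query $U^*$, then $(U\otimes U^*)\ket{P}=\ket{A_P}$, and Theorem \ref{thm:choi} gives such circuits directly.

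Next we find the phases. The circuits from Theorem \ref{thm:choi} have entries in $\mathbb{Q}(e^{2\pi i/2^r})$ for a constant $r$, and their determinants are roots of unity. Since $\widetilde A_P^{\,2}=\lambda_P^2I$, the number $\lambda_P^2$ is a root of unity in this field, so $\lambda_P^{2^{r+1}}=1$. Querying $U$ on a $+1$ eigenvector of $P$ produces an eigenvector of $\widetilde A_P$ with eigenvalue $\lambda_P$. Phase estimation on the known circuit $\widetilde A_P$ then gives $\lambda_P$ exactly. We now have exact circuits for the $A_P$, and hence for their controlled versions.

We assemble them as is done for shallow circuits in ref.~\cite{huang}. The swap of two $n$-qubit registers is a product of Hadamard gates on the second register and of gates $X_i$ and $Z_i$ on the first register controlled by the second. Replacing these $X_i$ and $Z_i$ by $A_{X_i}$ and $A_{Z_i}$ gives a circuit for
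\[
(U\otimes I)\,\mathrm{SWAP}\,(U^\dagger\otimes I)=(U\otimes U^\dagger)\,\mathrm{SWAP}.
\]
One more swap gives $U\otimes U^\dagger$.
\end{proof}

The proof uses the level of $U$ only to ensure that the gates $UPU^\dagger$ are triangular gates of a fixed level. The theorem therefore holds at every fixed level for gates with that property, even if $U$ itself is rigid.

\section{Conclusion}

We have shown that the third and fourth levels of the Clifford hierarchy can be learned without the inverse, in polynomial time and with the optimal order of queries. Polynomial time remains possible when the learner receives only Choi states, and this carries the Twin-$U$ method to the Pauli-real gates of the fifth level. At all higher levels, the query algorithm learns every block-Clifford gate.

The problem for arbitrary gates of level five and above remains open. By Theorem \ref{thm:main}, it has a positive answer at every level that contains no rigid gate. If rigid gates exist, learning the general ones will need a different idea. A second question concerns noise. Our algorithms solve exact linear systems, and we have not shown that they tolerate a perturbation of constant size, as the Clifford algorithm of ref.~\cite{sg} does.

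\end{document}
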